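\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{On the diameter of the knapsack polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small Let $K$ be the convex hull of the nonnegative integer solutions of $a_1x_1+\dots+a_nx_n\le a_0$. We show that the graph of $K$ has diameter at most $7.2\log_2\max(a_1,\dots,a_n)+2$ for all $n$ and $a_0$, and that this order is exact. A corner polyhedron over a group $G$ has diameter $O(\log^2|G|)$. Monotone paths behave differently. Using Veselov's reduction of integer programs to knapsack, we construct knapsack problems in which every monotone path from a certain vertex to the optimum has $a_0^{\Omega(1/\log\log a_0)}$ edges.}
\bigskip

{\bf Introduction.} Let $a_0,a_1,\dots,a_n$ be positive integers, $a=(a_1,\dots,a_n)^T$ and $\alpha=\max(a_1,\dots,a_n)$. Write $e=(1,\dots,1)^T$ and
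$$K(a,a_0)=\conv\{x\in\Z^n_+\mid a^Tx\le a_0\},\qquad M(A,b)=\{x\in\Z^n_+\mid Ax=b\}.$$
Distances in a polyhedron are measured in the graph formed by its vertices and bounded edges. A path is {\it monotone} for a linear function if the function never increases along it.

We start from two facts contained in Veselov's note [1]. Suppose that $A$ is a nonnegative integer matrix with $m$ rows and no zero column, $b\ge e$ and $M(A,b)\ne\emptyset$. Put $f_i=\prod_{j<i}(b_j+1)$, so that $f^Tb=\prod_i(b_i+1)-1$. Then
$$\conv M(A,b)\ \text{ is a face of }\ K(A^Tf,\,f^Tb).\eqno(1)$$
The statement in [1] concerns vertices, but its argument gives a face. Indeed, let $t\in\Z^m_+$ and $f^Tt=f^Tb$. If $t\ne b$, then $t_i>b_i$ for some $i<m$, and exchanging $b_i+1$ units of $t_i$ for one unit of $t_{i+1}$ decreases $e^Tt$. So $M(A,b)$ is the set of minimizers of $e^TAx$ among the feasible points with $f^TAx=f^Tb$.

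Secondly, every vertex $x$ of $K(a,a_0)$ satisfies
$$\prod_{i=1}^n(x_i+1)\le a_0+1.\eqno(2)$$
Otherwise $a^Tt=a^Tt'$ for two different integer vectors $0\le t,t'\le x$, and $x$ is the midpoint of $x\pm(t-t')$. This argument goes back to Gomory [2].

By (1), the reduction to knapsack preserves edges as well as vertices. By (2), the nonzero coordinates of a vertex have $O(\log a_0)$ binary digits in total. This suggests a question: can any two vertices be joined by $O(\log a_0)$ edges, and can the optimum always be reached by a monotone path of comparable length?

The vertices of $K(a,a_0)$ were counted in [3], [4]; see the survey [5]. There can be $2^n$ of them, and for fixed $n$ their greatest number has order $\log^{n-1}a_0$. The edges of corner polyhedra are counted in [6]. For the diameter we know only of general estimates. The theorem of Kleinschmidt and Onn [7] gives $na_0$. The bound of Kalai and Kleitman [8] depends on the number of facets, which may be very large here. Recently Black [9] found lattice polytopes in $[0,3]^{6d}$ with monotone diameter at least $2^d-1$.

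We answer the first half of the question positively (Theorems 1 and 3) and extend the method to corner polyhedra (Theorem 2). The second half has a negative answer (Theorem 4). Thus the phenomenon found by Black already occurs in the integer hull of a single inequality with short coefficients.
\medskip

{\bf Main result.} Let $M$ be the set of nonnegative points in a coset of a sublattice $\Lambda$ of $\Z^k$. The points of $M$ on a bounded edge of $\conv M$ form a progression $u,u+z,\dots,u+Tz$. We call $T$ the {\it lattice length} of the edge. Put
$$\Phi(x)=\sum_{i<k}\log_2(x_i+1),\qquad h_u(x)=\sum_{i<k}\frac{x_i+1}{u_i+1}.$$
Both sums omit the last coordinate. Part (a) of the next lemma is the reflection argument of [3], [4], applied at both ends of a segment. Decreasing $\Phi$ through its linearization is the idea of reweighted $\ell_1$ minimization [10].

\begin{lemma}
Let $u\ne v$ be vertices of $\conv M$ and $v=u+Tz$, where $z\in\Lambda$ and $T$ is a positive integer. Put $\tau_i=(v_i+1)/(u_i+1)$.

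{\rm(a)} There is $i<k$ with $\tau_i\ge T+1$ or $\tau_i\le1/(T+1)$.

{\rm(b)} If $h_u(v)\le h_u(u)$, then $\log_2(T+1)\le3.6\,(\Phi(u)-\Phi(v))$.
\end{lemma}
Proof. (a) Since $u$ is a vertex and $u+z\in M$, we have $u-z\notin M$. So $z_i\ge u_i+1$ for some $i$, and then $\tau_i\ge T+1$. The same argument at $v$ gives $j$ with $\tau_j\le1/(T+1)$. The indices $i$ and $j$ are different, so one of them is less than $k$.

(b) Put $R=T+1$ and $\psi(\tau)=\tau-1-\ln\tau$. The function $\psi$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. Also $\psi(R)-\psi(1/R)=R-1/R-2\ln R\ge0$. By assumption $\sum_{i<k}(\tau_i-1)\le0$, so (a) gives
$$(\Phi(u)-\Phi(v))\ln2\ge\sum_{i<k}\psi(\tau_i)\ge\psi(1/R)=\ln R-(1-1/R).$$
The ratio $(1-1/R)/\ln R$ decreases in $R$, and $R\ge2$. Hence the right side is at least $(1-\frac1{2\ln2})\ln R>\frac1{3.6}\ln R$. \hfill$\square$

\begin{theorem}
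Every vertex of $K(a,a_0)$ is at distance at most $3.6\log_2\alpha+1$ from the origin. So the diameter is at most $7.2\log_2\alpha+2$.
\end{theorem}
Proof. Add the slack as coordinate $k=n+1$, so that Lemma 1 applies. Then $\Phi$ and $h_u$ involve only the original variables. For a vertex $u\ne0$ we have $h_u(0)<h_u(u)$, hence $h_u(v)<h_u(u)$ for some adjacent vertex $v$. Move to $v$ and repeat with $h_v$. Each step decreases $\Phi$ by at least $1/3.6$, so the path reaches the origin.

At the first vertex $\Phi\le\log_2(a_0+1)$ by (2). Let $x$ be the last nonzero vertex of the path, and let $x_j\ge1$. We can decrease $x_j$ by one, so we cannot increase it by one. Thus $a^Tx+\alpha\ge a_0+1$, and
$$\prod_{i\le n}(x_i+1)\ge1+\sum_{i\le n}x_i\ge(a_0+1)/\alpha.$$
So $\Phi$ falls by at most $\log_2\alpha$ before the last step. \hfill$\square$
\medskip

The same path has at most $3.6\log_2(a_0+1)$ edges. After the reduction (1), every vertex of $\conv M(A,b)$ is therefore within $3.6\sum_i\log_2(b_i+1)$ edges of the empty knapsack.

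\paragraph{Corner polyhedra.}
Let $g_0,\dots,g_n$ be elements of a finite abelian group $G$, and suppose that
$$M=\{x\in\Z^n_+\mid x_1g_1+\dots+x_ng_n=g_0\}$$
is not empty. The {\it corner polyhedron} is $P=\conv M$. Its vertices satisfy (2) with $|G|$ in place of $a_0+1$, by the same proof.

Let $M_k$ and $P_k$ be the projections of $M$ and $P$ to the first $k$ coordinates. Then $P_k$ is a corner polyhedron over $G/\langle g_{k+1},\dots,g_n\rangle$, and its recession cone is the nonnegative orthant. The {\it lift} of $x\in M_{k-1}$ is the point $(x,\xi)\in M_k$ with least $\xi$. The lift of a vertex is a vertex.

\begin{lemma}
Let $uv$ be an edge of $P_{k-1}$ of lattice length $T$. The lifts of $u$ and $v$ are joined in $P_k$ by a path with at most $2\log_2(T+1)$ edges. Their lattice lengths $T_i$ satisfy $\sum T_i\le T$ and, if $T\ge2$,
$$\prod_{T_i\ge2}(T_i-1)\le T-1.$$
\end{lemma}
Proof. Write $v=u+Tz$. The points of $M_k$ over the edge are $(u+tz,\xi)$, where $(t,\xi)$ runs over the points of a coset of a plane lattice with $0\le t\le T$ and $\xi\ge0$. Their convex hull is a two-dimensional face of $P_k$. We take its lower boundary as the path. Let its edges $E_i$ have primitive lattice vectors $(\sigma_i,\eta_i)$ with $\sigma_i\ge1$. Then $\sum T_i\sigma_i=T$, so $\sum T_i\le T$.

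Suppose that $\eta_i\le0$ and $(t,\xi)$ is the left end of $E_i$. The point $(t-\sigma_i,\xi-\eta_i)$ is infeasible, but its second coordinate is nonnegative. So $\sigma_i\ge t+1$, and $t+1$ at least doubles along $E_i$. There are at most $\log_2(T+1)$ such edges. The edges with $\eta_i>0$ are counted in the same way from the right.

Now let $i\ne j$, $T_i\ge2$ and $|\eta_j|\le|\eta_i|$. One of the vectors $\pm(\sigma_j,\eta_j)$ points strictly below the line of $E_i$. Adding it to an interior lattice point of $E_i$ gives an infeasible point. Every interior lattice point of $E_i$ has $\xi\ge|\eta_i|$, so it is the condition $0\le t\le T$ that fails. Apply this to the leftmost interior lattice point if the sign is plus, and to the rightmost one otherwise. In both cases we get
$$\sigma_j>(T_i-1)\sigma_i.$$
If there are edges with $T_i\ge2$, number them $1,\dots,l$ in order of nonincreasing $|\eta_i|$. Then $\sigma_l\ge\prod_{i<l}(T_i-1)$ and $T-1\ge(T_l-1)\sigma_l$. \hfill$\square$

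\begin{theorem}
If $g_0$ lies in a subgroup generated by $s$ of the elements $g_1,\dots,g_n$, then $P$ has diameter at most $58\,s\log_2|G|$. In particular, the diameter never exceeds $58\log_2^2|G|$.
\end{theorem}
Proof. A vertex has at most $\log_2|G|$ nonzero coordinates, so the second claim follows from the first. Put the $s$ given elements last. Then $0\in M_{n-s}$, so $0$ is the only vertex of $P_{n-s}$.

Start at any vertex $u$ of $P_n$ and do the following for $k=n,\dots,n-s+1$. While the current vertex $x$ of $P_k$ has a neighbour $v$ with $h_x(v)\le h_x(x)$, move to $v$. By Lemma 1 this process stops. At the final vertex $x$, the function $h_x$ strictly increases along every edge, bounded or not, except for the ray parallel to the $k$th axis. This ray is therefore the set of its minimizers. So $x$ is the lift of a vertex of $P_{k-1}$, and the next stage starts from that vertex.

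Passing to the next stage removes a nonnegative term from $\Phi$. By Lemma 1, the lattice lengths $T$ of the edges used in all stages satisfy
$$S:=\sum\log_2(T+1)\le3.6\log_2|G|.$$
Lift each of these paths to $P_n$ by at most $s-1$ applications of Lemma 2. Together they form a walk from $u$ to the $s$-fold lift of $0$.

To count its edges, assign to any path the numbers
$$\nu=\sum\min(T,2),\qquad \omega=\sum_{T\ge2}\log_2(T-1),$$
where $T$ runs over the lattice lengths of its edges. The path has at most $\nu$ edges. By Lemma 2, lifting does not increase $\omega$, nor the contribution to $\nu$ of an edge with $T\le2$. An edge with $T\ge3$ is replaced by edges that contribute at most $4\log_2(T+1)\le8\log_2(T-1)$ to $\nu$. So one lifting increases $\nu$ by at most $8\omega$.

Before lifting, the totals of $\nu$ and $\omega$ are at most $2S$ and $S$. Hence the walk has at most $2S+8(s-1)S\le29\,s\log_2|G|$ edges. Its end does not depend on $u$. \hfill$\square$

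\paragraph{Lower bound for the diameter.}
Take the vector $f$ of (1) for $b=e$. Shevchenko [3] used the resulting polytope as an example with $2^n$ vertices. It shows that Theorem 1, and Theorem 2 for bounded $s$, are exact up to a constant factor.

\begin{theorem}
Let $a=(1,2,\dots,2^{n-1})^T$ and $a_0=2^n-1$. Then $K(a,a_0)$ has a vertex at distance at least $n=\log_2\alpha+1$ from the origin. The corner polyhedron of the congruence $a^Tx+x_{n+1}\equiv a_0\pmod{2^n}$ has the same graph.
\end{theorem}
Proof. Put $y_{n+1}=0$ and $y_k=2y_{k+1}+1-x_k$ for $k=n,\dots,1$. Then $y_1=a_0-a^Tx$. For $x\ge0$, the inequality $y_{k+1}\le-1$ implies $y_k\le-1$. So every feasible integer point satisfies the $2n$ inequalities $x_k\ge0$, $y_k\ge0$.

These inequalities imply $x_k+y_k\ge1$. At a vertex of the polytope they define, exactly one of $x_k,y_k$ therefore vanishes for each $k$. Such a vertex is integral, so this polytope is $K(a,a_0)$. An edge preserves $n-1$ of the $n$ equalities. All $x_k$ vanish at $0$ and all $y_k$ vanish at $e$, so these vertices are at least $n$ edges apart.

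Suppose that a solution of the congruence has $a^Tx+x_{n+1}>a_0$. Taking its summands in decreasing order, we find a part with sum exactly $2^n$. This part can be removed or doubled, so the solution is not a vertex. Thus all vertices lie in the face $a^Tx+x_{n+1}=a_0$, which is a copy of $K(a,a_0)$. \hfill$\square$

\paragraph{Lower bound for monotone paths.}
The next lemma describes, in effect, an unbounded polyhedron with $0/1$ vertices and exponential diameter. The existence of such polyhedra is due to Black [9], and $0/1$ points lying over a parabola appear in [11], [12]. We need a version with a sparse description. The new step is Lemma 4, which turns it into the integer hull of a short system.

We use the theorem of Harvey and van der Hoeven [13] that two $d$-bit integers can be multiplied by a Boolean circuit with $O(d\log d)$ gates of fan-in two.

\begin{lemma}
For every $d\ge2$ there are $N=O(d\log d)$, an integer system $Dq\le\beta$ of $O(N)$ inequalities in $N$ variables, and vectors $r_1,\dots,r_{N-1}\in\Z^N$ with the following properties. Call $c$ admissible if $c^Tr_j>0$ for all $j$.

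{\rm(a)} Every row of $D$ has $\ell_1$-norm at most $3$, and $\|\beta\|_\infty\le2$. For every coordinate $i$ we have $\sum_j|(r_j)_i|\le9$.

{\rm(b)} The integer solutions form a set $Q=\{q^0,\dots,q^{2^d-1}\}\subseteq\{0,1\}^N$.

{\rm(c)} If $q^t$ and $q^{t'}$ minimize the same admissible $c$ over $Q$, then $|t-t'|\le1$.

{\rm(d)} Each of $q^0$ and $q^{2^d-1}$ is the unique minimizer of some admissible $c$.
\end{lemma}
Proof. Take a circuit of $O(d\log d)$ NAND gates that computes the $2d$ bits of $t^2$, at different gates, from the $d$ bits of $t$. Introduce a variable $0\le q_i\le1$ for every input and every gate. A gate $i$ with inputs $j,l$ is described by
$$q_i+q_j\ge1,\qquad q_i+q_l\ge1,\qquad q_i+q_j+q_l\le2.$$
Add $2d$ dummy variables fixed at zero. For each input $t$ there is exactly one integer solution $q^t$, which gives (b).

Change the standard basis of $\Z^N$ as follows. For every bit of $t$ and of $t^2$, except the lowest bit of each, subtract from its unit vector twice the unit vector of the preceding bit. Number the new basis $z_0,\dots,z_{N-1}$ so that $z_0$ and $z_1$ belong to the lowest bits of $t$ and $t^2$, and $z_2,\dots,z_{2d+1}$ belong to the dummy variables. Then
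$$q^t=tz_0+t^2z_1+\sum_{j\ge2d+2}\mu_j(t)z_j,\qquad0\le\mu_j(t)\le4^d,$$
because each $\mu_j(t)$ is the value of a gate or has the form $\lfloor t/2^i\rfloor$ or $\lfloor t^2/2^i\rfloor$. Put $z_N=0$ and $r_j=z_j-2z_{j+1}$ for $j=1,\dots,N-1$. Since $\sum_j|(z_j)_i|\le3$ for every $i$, (a) holds.

Let $c$ be admissible. By downward induction $c^Tz_j>0$ for $1\le j<N$. Scale $c$ so that $c^Tz_1=1$. Then $c^Tz_j\le2^{1-j}$ for $j\ge1$, and with $\lambda=c^Tz_0$ we get
$$c^Tq^t=\lambda t+t^2+\varepsilon(t),\qquad0\le\varepsilon(t)<1.\eqno(3)$$
Suppose that $t'\ge t+2$, and write $t+1=(1-\theta)t+\theta t'$. Then
$$(1-\theta)t^2+\theta(t')^2-(t+1)^2=t'-t-1\ge1.$$
By (3), $c^Tq^{t+1}<(1-\theta)c^Tq^t+\theta c^Tq^{t'}$. This proves (c). For (d), take $c^Tz_j=3^{1-j}$ for $1\le j<N$, and let $\lambda$ be large positive or large negative. \hfill$\square$

\begin{lemma}
For every $d\ge2$ there is a nonnegative integer system $Ax=b$ with $O(d\log d)$ rows and columns, no zero column, and $1\le b_i\le C$ for an absolute constant $C$, which has the following property. For some linear function and some vertex of $\conv M(A,b)$, every monotone path from this vertex to the minimum has at least $2^d-1$ edges.
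\end{lemma}
Proof. We use the data of Lemma 3 and put $k=55$. Let
$$W=\{w\in\Z^k_+\mid w_1+\dots+w_k=k,\ \ w_1\equiv\dots\equiv w_k\ ({\rm mod}\ k)\}.$$
The common residue can only be $0$ or $1$. So $W$ consists of the $k$ unit vectors multiplied by $k$, together with their average $e$. Put $\delta(e)=0$, and $\delta(w)=1$ for the other points of $W$. Note that $\delta(w)\equiv1-w_1\pmod k$.

Let $X$ be the set of integer points $(p,w^1,\dots,w^{N-1})$ such that
$$w^j\in W,\qquad p\equiv\sum_j(1-w^j_1)r_j\ \ ({\rm mod}\ k),\qquad Dp\le k\beta+27e.\eqno(4)$$
The congruence says that $p=kq+\sum_j\delta(w^j)r_j$ with $q\in\Z^N$. By Lemma 3(a), every entry of $D\sum_j\delta(w^j)r_j$ lies in $[-27,27]$. Since $k>54$, the last condition in (4) is equivalent to $Dq\le\beta$. Hence
$$X=\Bigl\{\Bigl(kq+\sum_j\delta(w^j)r_j,\ w^1,\dots,w^{N-1}\Bigr)\Bigm| q\in Q,\ w^j\in W\Bigr\}.\eqno(5)$$

Put $u^t=(kq^t,e,\dots,e)$. Let $c_0$ and $c_*$ be the admissible vectors that Lemma 3(d) gives for $q^0$ and $q^{2^d-1}$. By (5), $u^0$ is the unique minimizer of $c_0^Tp$ on $X$, so it is a vertex of $\conv X$. Likewise $u^{2^d-1}$ is the unique minimizer of $c_*^Tp$. We take $c_*^Tp$ as the objective.

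Suppose that $u^t$ is a vertex and that the objective does not increase along an edge $E$ leaving it. We claim that the other end of $E$ is $u^{t-1}$ or $u^{t+1}$. Choose a linear function $c^Tp+\sum_j\gamma_j^Tw^j$ whose set of minimizers on $\conv X$ is $E$. By (5), a point of $X$ lies on $E$ exactly when its $q$ minimizes $c^Tq$ on $Q$ and each $w^j$ minimizes
$$\varphi_j(w)=\delta(w)\,c^Tr_j+\gamma_j^Tw$$
on $W$. In particular, $e$ minimizes every $\varphi_j$.

If some $\varphi_j$ had a second minimizer, then $E$ would contain a point with $p=kq^t+r_j$. The objective would increase along $E$, because $c_*^Tr_j>0$. So $e$ is the only minimizer of each $\varphi_j$, and the other end of $E$ is some $u^{t'}$. Averaging the inequalities $\varphi_j(w)>\varphi_j(e)$ over $w\in W\setminus\{e\}$ gives $c^Tr_j>0$. Thus $c$ is admissible, and Lemma 3(c) proves the claim. It follows that every monotone path from $u^0$ to $u^{2^d-1}$ has at least $2^d-1$ edges.

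It remains to bring (4) to the required form. Together with the definition of $W$, it consists of $O(N)$ equations, congruences and inequalities. Each has a bounded number of terms and bounded coefficients, and all variables are bounded by (5). Turn each inequality into an equation with a nonnegative slack, and each congruence into an equation with an integer quotient. The new variables are bounded affine functions of the old ones.

Choose an integer constant $L$ with $|\xi|<L$ for every variable $\xi$ on all solutions. Replace each variable $\xi$ of unrestricted sign by the nonnegative variable $L+\xi$. Now give every variable $\xi$ a complement $\xi'\ge0$ with $\xi+\xi'=2L$, and use it to remove the negative coefficients of $\xi$. If some equation has right side zero, add one of the equations $\xi+\xi'=2L$ to it. The result is a system $Ax=b$ of the stated form, and $M(A,b)$ is the image of $X$ under an injective affine map. \hfill$\square$

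\begin{theorem}
{\rm(a)} For every $d\ge2$ there are a polytope $K(a,a_0)$ with $n=O(d\log d)$ and $\log a_0=O(d\log d)$, a linear function and a vertex from which every monotone path to the minimum has at least $2^d-1$ edges. This number is $a_0^{\Omega(1/\log\log a_0)}$.

{\rm(b)} In every $K(a,a_0)$ and for every linear function, each vertex is joined to a minimizing vertex by a monotone path with fewer than $(a_0+1)^3$ edges.
\end{theorem}
Proof. (a) Apply (1) to the system of Lemma 4. Then $F=\conv M(A,b)$ is a face of $K(a,a_0)$, and $a_0+1=\prod_i(b_i+1)=2^{O(d\log d)}$. As in [1], add to the objective a large multiple of a linear function whose set of minimizers is $F$. Every vertex outside $F$ then has a greater value than every vertex of $F$. So a monotone path that starts in $F$ stays in $F$, and Lemma 4 applies.

(b) Put $l=\lfloor\log_2(a_0+1)\rfloor$. Consider the face on which all variables vanish that are zero both at the given vertex and at a fixed minimizing vertex. By (2), at most $2l$ variables remain. Assign to each vertex $x$ of this face the vector with coordinates $\lfloor\log_2(x_i+1)\rfloor$. These vectors are different by Lemma 1(a), and their coordinate sums are at most $l$ by (2). So the face has at most $\binom{3l}{l}\le(a_0+1)^3$ vertices. Follow improving edges inside it. \hfill$\square$
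\medskip

We do not know whether the factor $s$ in Theorem 2 or the factor $\log\log a_0$ in Theorem 4 can be removed. Theorem 1 also says nothing about the diameters of faces of $K(a,a_0)$, which by (1) include the integer hulls of general nonnegative systems.

\end{document}
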